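# Minimax Learning Rate of Non-Sparse Multiple Kernel Learning for Every Mixed Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case learning rate of Multiple Kernel Learning (MKL) with an arbitrary mixed-norm regularizer. The rate is governed by a single geometric quantity, which depends only on the norm and on the spectra of the individual kernels. We prove an upper bound for the usual regularized least squares estimator and a lower bound for all estimators. For every monotone norm and all spectra, the two bounds agree up to universal constants and additive terms of order $1/n$ times logarithms. Neither incoherence nor a sup-norm embedding is assumed, and the number $M$ of kernels is unrestricted.

As a consequence, the term $M\log(M)/n$ in the general bound of Suzuki (2011) can be replaced by $\log(eM)/n$, which answers a question posed there. The minimax optimality proved there for isotropic norms and homogeneous complexities extends to all norms and to inhomogeneous complexities. For polynomially decaying spectra and permutation-invariant norms we give the rate in closed form, including its logarithmic factor.

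## 1 Introduction

Multiple Kernel Learning (Lanckriet et al., 2004) fits a sum of functions taken from $M$ reproducing kernel Hilbert spaces (RKHSs). Its original form penalizes the $\ell_1$-norm of the vector of RKHS norms (Bach et al., 2004). Denser penalties such as $\ell_p$-norms often predict better (Kloft et al., 2011), and many other mixed norms have been proposed. We ask what accuracy a given norm guarantees from $n$ samples, and whether another estimator could guarantee more.

The first answers were global bounds. For $\ell_p$-MKL they have order $\sqrt{\log(M)/n}$ when $p=1$ and $M^{1-1/p}/\sqrt n$ when $p>1$ (Cortes et al., 2010; Kloft et al., 2011). Localization gives faster rates. The sparse case was studied by Koltchinskii and Yuan (2010), Raskutti et al. (2012), Suzuki and Sugiyama (2013), Yuan and Zhou (2016) and Tan and Zhang (2019). For non-sparse targets, Kloft and Blanchard (2012) analyzed $\ell_p$-MKL, assuming uncorrelated kernels when $p<2$. Lv and Zhou (2015) studied $\ell_p$-MKL under weaker conditions on the correlation and the target.

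The closest work is Suzuki (2011), which gives a localized bound for every mixed norm. That bound requires incoherent RKHSs, a sup-norm embedding, and a sample size of at least order $(M\log M)^2$. It contains a term $M\log(M)/n$, whose necessity was left open. It was proved minimax optimal when the norm is isotropic, all kernels have the same complexity, and $n$ is large.

Sharp results for dependent designs exist in more special models. For the $\ell_1$-norm and rank-one kernels, least squares attains the optimal rate of convex aggregation (Tsybakov, 2003; Bellec, 2019). Ferrere et al. (2026) obtain minimax rates for additive models whose design density is bounded above and below. For general norms, optimality cannot be taken for granted: with an orthogonal design, least squares on an $\ell_p$-ball can be suboptimal for $1<p<2$ (Prasadan and Neykov, 2024).

In this paper we show that MKL is optimal for every norm when nothing is assumed about the correlation between the kernels. We give matching upper and lower bounds (Theorems 1 and 2), deduce a strengthening of Suzuki's theorem (Corollary 3), and compute the rate (Theorem 4). We then discuss homogeneous and inhomogeneous complexities.

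The idea is to turn any design on which the empirical process is large into another design, obeying the same spectral bounds, on which every estimator fails. A random projection produces this design, a truncation makes its kernels bounded, and the Borsuk–Ulam theorem shows that the truncation keeps it hard.

## 2 Preliminary

### 2.1 Problem Formulation

We observe i.i.d. pairs $(x_i,y_i)_{i=1}^n$, and $\Pi$ denotes the law of the input. We write $\|\cdot\|_2$ for the $L_2(\Pi)$-norm, $\|\cdot\|_n$ for its empirical version, and $|\cdot|$ for the Euclidean norm. Let $\mathcal H_1,\dots,\mathcal H_M$ be RKHSs with kernels $k_1,\dots,k_M$.

Let $\|\cdot\|_\psi$ be a monotone norm on $\mathbb R^M$, meaning that $\|a\|_\psi\le\|a'\|_\psi$ whenever $|a_m|\le|a'_m|$ for all $m$. Its dual norm $\|\cdot\|_{\psi^*}$ is also monotone. The symbol $f$ denotes both a tuple $(f_m)_m$ with $f_m\in\mathcal H_m$ and its sum. Put $\|f\|_\psi=\|(\|f_m\|_{\mathcal H_m})_m\|_\psi$; monotonicity is what makes this a norm. The $\psi$-norm MKL estimator is any solution of

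$$
\hat f\in\arg\min_f\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_\psi^2. \tag{1}
$$

This covers $\ell_p$-MKL, elasticnet-MKL, group norms and their weighted versions.

### 2.2 Notations and Assumptions

For a positive semidefinite matrix or trace-class operator $K$, let $\operatorname{tail}_\ell(K)$ be the sum of its eigenvalues after the $\ell$ largest are removed. Let $\mu_{1,m}\ge\mu_{2,m}\ge\cdots$ be the eigenvalues of the integral operator of $k_m$ on $L_2(\Pi)$.

**(A1)** $Y=f^*(X)+\epsilon$, where $f^*=\sum_mf_m^*$ with $f^*_m\in\mathcal H_m$, and $\mathrm E[e^{u\epsilon}\mid X]\le e^{\sigma^2u^2/2}$ for all $u\in\mathbb R$.

**(A2)** Each $\mathcal H_m$ is separable, and $k_m$ is measurable with $\sup_xk_m(x,x)\le1$.

**(A3)** $\sum_{j>\ell}\mu_{j,m}\le\tau_m(\ell)$ for all $m$ and all integers $\ell\ge0$.

Conditionally centered noise bounded by $\sigma$ satisfies (A1). The non-increasing sequences $\tau_m$ are arbitrary, so (A3) is no restriction.

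Call a tuple $K=(K_m)_m$ of positive semidefinite matrices of a common size *admissible* if $\operatorname{tail}_\ell(K_m)\le\tau_m(\ell)$ for all $m,\ell$. Our central quantity is

$$
\omega_D=\max_{\substack{K\text{ admissible}\\ \text{of size }D\times D}}\ \min_{|v|=1}\ \big\|(|K_m^{1/2}v|)_{m}\big\|_{\psi^*}. \tag{2}
$$

As a function of $v$, the norm in (2) is the support function of

$$
\mathcal E(K)=\Big\{\sum_mK_m^{1/2}z_m:\ \|(|z_m|)_m\|_\psi\le1\Big\}.
$$

Thus $\omega_D$ is the radius of the largest $D$-dimensional Euclidean ball that an admissible model can contain. We also put

$$
b=\|(1,\dots,1)\|_{\psi^*},\qquad \delta=\sigma/\sqrt n,\qquad \Lambda=\log(eM)\log^3(en).
$$

Note that $\|f\|_\infty\le\sum_m\|f_m\|_{\mathcal H_m}\le b\|f\|_\psi$.

The following conditions of Suzuki (2011) are not needed for Theorems 1 and 2.

**(A3′)** $\mu_{\ell,m}\le c_\mu\ell^{-1/s_m}$, where $0<\underline s\le s_m\le\bar s<1$.

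**(A4)** For some $\kappa\in(0,1]$ and all $f$, $\ \kappa\sum_m\|f_m\|_2^2\le\|\sum_mf_m\|_2^2$.

**(A5)** $\|f_m\|_\infty\le C_1\|f_m\|_2^{1-s_m}\|f_m\|_{\mathcal H_m}^{s_m}$ for all $f_m\in\mathcal H_m$.

We state (A5) as it is used in the proofs of that paper; the displayed assumption there has the exponents interchanged.

Condition (A3′) corresponds to the choice

$$
\tau_m(\ell)=A(\ell+1)^{1-1/s_m}. \tag{3}
$$

Indeed, summing (A3′) gives (A3) with $A=c_\mu/(1-\bar s)$. Conversely, $\lceil\ell/2\rceil\mu_{\ell,m}\le\tau_m(\lfloor\ell/2\rfloor)$, so (A3) with $A\le c_\mu2^{-1/\underline s}$ gives (A3′).

The letters $c,C$ denote positive constants that may change from line to line. They are universal, except in statements about polynomial spectra, where they may depend on $\underline s,\bar s,A,c_\mu,C_1$. The same convention applies to $\lesssim$ and $\asymp$.

## 3 Convergence Rate of $\psi$-norm MKL

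### 3.1 General Upper Bound

**Theorem 1.** *Assume (A1)–(A3). Let $D\ge\log(eM)$ be an integer, let $t,t'\ge1$, and suppose that*

$$
\lambda\ge\omega_D^2+\frac{b^2(\min\{D,\Lambda\}+t')}{n}.
$$

*Then, with probability at least $1-e^{-t}-e^{-t'}$,*

$$
\|\hat f-f^*\|_2^2\le C\Big(\frac{\sigma^2(D+t)}n+\lambda\|f^*\|_\psi^2\Big), \tag{4}
$$

*where $C$ is a universal constant.*

The proof is in Appendix B. For $R>0$ define

$$
\mathcal R=\min_{D\ge\log(eM)}\big\{\delta^2D+R^2\omega_D^2\big\}. \tag{5}
$$

Take the minimizing $D$, which satisfies $D\le\mathcal R/\delta^2$. Take also $t=t'=3$ and the smallest permitted $\lambda$. If $\|f^*\|_\psi\le R$, then with probability at least $0.9$,

$$
\|\hat f-f^*\|_2^2\le C\Big(\mathcal R+\min\Big\{\frac{b^2R^2}{\sigma^2}\mathcal R,\ \frac{b^2R^2\Lambda}{n}\Big\}\Big). \tag{6}
$$

### 3.2 Minimax Lower Bound

A *design* is a choice of $\Pi$ and $k_1,\dots,k_M$ satisfying (A2) and (A3). We call an error level $\Delta$ *unavoidable* if there is a design on which, under $N(0,\sigma^2)$ noise,

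$$
\inf_{\tilde f}\ \sup_{\|f^*\|_\psi\le R}P\big(\|\tilde f-f^*\|_2^2\ge\Delta\big)\ge\frac14.
$$

The infimum is over all estimators, including those that know the design.

**Theorem 2.** *Let $\tau_m(0)\le1$ for all $m$, and let $\psi,M,n,\sigma,R$ be arbitrary.*

*(a) The level $c\mathcal R$ is unavoidable, with $c$ universal, if $\mathcal R\ge4\delta^2\log(eM)$. The same holds if instead $R^2\tau_m(0)\ge\delta^2\|e_m\|_\psi^2\log(eM)$ for every coordinate vector $e_m$.*

*(b) The level $b^2R^2/(2n)$ is unavoidable if $\tau_m(0)\ge1/(2n)$ for all $m$.*

The proof is in Appendix C. Since $\mathcal R\ge\delta^2\log(eM)$ always, part (a) excludes only problems where $\mathcal R$ is already of the nearly parametric order $\sigma^2\log(eM)/n$.

Outside this case, **$\psi$-norm MKL is minimax optimal up to a universal constant** whenever $bR\le\sigma$ or $b^2R^2\Lambda/n\le\mathcal R$. In the remaining low-noise regime, part (b) shows that the extra term in (6) is necessary up to the factor $\Lambda$.

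### 3.3 Comparison with the Existing Bound

For positive reals $r_1,\dots,r_M$, put

$$
\alpha_1=3\Big(\sum_m\frac{r_m^{-2s_m}}n\Big)^{1/2},\qquad
\alpha_2=3\Big\|\Big(\frac{s_mr_m^{1-s_m}}{\sqrt n}\Big)_m\Big\|_{\psi^*}.
$$

Theorem 1 of Suzuki (2011) uses two further quantities $\beta_1,\beta_2$ of the same type, a large constant $\phi$, and $\eta(t)=\max(1,\sqrt t,t/\sqrt n)$. It assumes bounded noise, (A2), (A3′), (A4), (A5), $\lambda\ge(\alpha_2/\alpha_1)^2+(\beta_2/\beta_1)^2$, and

$$
48\phi\sqrt n\,\max\Big\{\alpha_1^2,\beta_1^2,\frac{M\log M}n\Big\}\eta(t')\le\kappa. \tag{7}
$$

Its conclusion is that, with probability at least $1-e^{-t}-e^{-t'}$,

$$
\|\hat f-f^*\|_2^2\le\frac{24\eta(t)^2\phi^2}{\kappa}\Big(\alpha_1^2+\beta_1^2+\frac{M\log M}n\Big)+4\lambda\|f^*\|_\psi^2. \tag{8}
$$

**Corollary 3.** *Assume (A1), (A2) and (A3′), and let $t,t'\ge1$. Suppose that one of the following holds:*

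*(i) $\lambda\ge(\alpha_2/\alpha_1)^2+b^2(\Lambda+t')/n$;*

*(ii) $\lambda\ge(\alpha_2/\alpha_1)^2$, conditions (A4) and (A5) hold, and $\alpha_1^2(\Lambda+t')\le c_0\kappa$ for a sufficiently small constant $c_0$.*

*Then, with probability at least $1-e^{-t}-e^{-t'}$,*

$$
\|\hat f-f^*\|_2^2\le C\Big\{\sigma^2\Big(\alpha_1^2+\frac{\log(eM)+t}n\Big)+\lambda\|f^*\|_\psi^2\Big\}. \tag{9}
$$

*The constants do not depend on $\kappa$.*

The proof is in Appendix D.2. Condition (7) forces $M\log M\le\sqrt n$, hence $\Lambda+t'\le C\sqrt n\,\eta(t')$. It therefore implies the last condition of (ii) when $\phi$ is large, so Corollary 3 contains (8) up to the values of the constants.

The term $M\log(M)/n$ has become $\log(eM)/n$. The $\beta$-terms and the factor $1/\kappa$ have disappeared, and the confidence level enters additively. Moreover, (7) requires $\alpha_1^2\lesssim n^{-1/2}$, whereas (ii) requires only that $\alpha_1^2$ be polylogarithmically small. Case (i) needs none of (A4), (A5) and (7).

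### 3.4 Explicit Form of the Rate

Let $\gamma_m=2s_m/(1+s_m)$ and $h_m(a)=\min\{\delta a,\ \delta^{2-\gamma_m}a^{\gamma_m}\}$. Define

$$
S=\max_{a\ge0,\ \|a\|_\psi\le R}\ \sum_{m=1}^Mh_m(a_m),\qquad J=\min\{M,\ \lfloor S/\delta^2\rfloor+1\}.
$$

Thus $S$ is a sum of single-kernel rates under the least favorable allocation of the norm budget. Let $\nu\in\mathbb R^M$ have entries $\nu_m=\sqrt{\log(M/(m\vee J))}$.

**Theorem 4.** *Let $\tau_m$ be given by (3).*

*(a) For every monotone norm,*

$$
S+\delta^2\log(eM)\ \lesssim\ \mathcal R\ \lesssim\ S\sqrt{\log(eM/J)}+\delta^2\log(eM).
$$

*In particular, $\mathcal R\asymp S$ whenever $S\ge\delta^2M$.*

*(b) If the norm is permutation invariant, then*

$$
\mathcal R\asymp S+\delta R\|\nu\|_{\psi^*}+\delta^2\log(eM).
$$

The proof is in Appendix D.3. The logarithmic gap in (a) concerns only the evaluation of $\mathcal R$. It does not affect the agreement between Theorems 1 and 2.

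## 4 Analysis on Homogeneous Settings

Here $s_m=s$ for all $m$, and $p^*$ is the exponent conjugate to $p$.

**Corollary 5.** *Let $\tau_m$ be given by (3). For $\ell_p$-MKL, uniformly in $1\le p\le\infty$,*

$$
\mathcal R\asymp
\begin{cases}
\Big(\dfrac{\sigma^2}n\Big)^{\frac1{1+s}}M^{1-\frac{2s}{p(1+s)}}R^{\frac{2s}{1+s}}, & n\ge\dfrac{\sigma^2M^{2/p}}{R^2},\\[3mm]
\dfrac{\sigma RM^{1-\frac1p}}{\sqrt n}\sqrt{\min\Big\{p^*,\ \log\dfrac{e\sigma M^{1/p}}{R\sqrt n}\Big\}}+\dfrac{\sigma^2\log(eM)}n, & \text{otherwise.}
\end{cases}
$$

The proof is in Appendix D.4. The first line is the leading term of Suzuki (2011), now without a remainder. The second line sharpens the logarithm in the global bounds. At $p=1$ its first term is the rate of convex aggregation.

The bound of Kloft and Blanchard (2012) has a factor that grows with $p^*$, while that of Suzuki (2011) does not. This led the two papers to different conclusions about the best $p$. Corollary 5 shows that no such factor occurs for large $n$, and that one is necessary for small $n$.

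For weighted norms the gain over earlier bounds can be polynomial. Take $\|a\|_\psi=\max_mm^{\vartheta}|a_m|$ with $1<\vartheta<(1+s)/(2s)$, and let $R=\sigma=1$ and $M=n$. Then $b$ is bounded and $S=\sum_mh_m(m^{-\vartheta})\asymp n^{-1+1/(2\vartheta)}$, with constants depending on $\vartheta$. By (6) and Theorem 4, the error is $O(n^{-1+1/(2\vartheta)}\sqrt{\log n})$. Here the right side of (8) does not tend to zero, and global bounds give at best $n^{-1/2}$.

## 5 Analysis on Inhomogeneous Settings

Theorems 2 and 4 allow the exponents $s_m$ to differ. For example, let $s_1=s$ and $s_m=s'<s$ for $2\le m\le M$, and let $\sigma=1$. A target whose components all have unit norm lies on the $\ell_p$-sphere of radius $R=M^{1/p}$. For this radius $S\ge\delta^2M$, and

$$
\mathcal R\asymp S\asymp n^{-\frac1{1+s}}M^{\frac{2s}{p(1+s)}}+Mn^{-\frac1{1+s'}}.
$$

For large $n$, the rates for $p=1$ and $p=\infty$ differ by the factor $M^{2s/(1+s)}$. Suzuki (2011) found this factor by comparing upper bounds. It is in fact the ratio of the minimax risks of the two balls.

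For large $n$, the lower bound does not need a specially constructed design.

**Proposition 6.** *Suppose that the $\mathcal H_m$ are mutually orthogonal in $L_2(\Pi)$, that $\mu_{\ell,m}\ge c'\ell^{-1/s_m}$ for some $c'\in(0,1]$, and that the noise is $N(0,\sigma^2)$. For every monotone norm with $S\ge2\delta^2M$,*

$$
\inf_{\tilde f}\sup_{\|f^*\|_\psi\le R}\mathrm E\|\tilde f-f^*\|_2^2\ge c\,c'S.
$$

The proof is in Appendix D.5. In this regime, therefore, incoherence does not lower the rate below $\mathcal R\asymp S$.

## 6 Conclusion and Future Work

We have shown that $\mathcal R$ in (5) describes both the error of $\psi$-norm MKL and the minimax risk, for every monotone norm and all spectra. In particular, the term $M\log(M)/n$ is unnecessary.

Some gaps remain. When the noise is small, our bounds can differ by the factor $\Lambda$. When $\mathcal R<4\sigma^2\log(eM)/n$, the lower bound needs the alternative condition of Theorem 2(a). Apart from Proposition 6, optimality refers to the worst design with the given spectral bounds, and other estimators may do better on a particular design. Finally, the optimal $\lambda$ depends on $R$, $\sigma$ and the spectra, and we have not studied its selection from data.

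## Appendix A. Basic Propositions

For bounded $T\subset\mathbb R^N$, let $w(T)=\mathrm E\sup_{x\in T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. We use the following known results.

**Proposition 7.**

(a) *(Talagrand's comparison theorem; Liaw et al., 2017, Theorem 4.1.) Let $\epsilon_1,\dots,\epsilon_n$ be independent with $\mathrm Ee^{u\epsilon_i}\le e^{\sigma^2u^2/2}$ for all $u$. If $0\in T\subset\{x\in\mathbb R^n:|x|\le r\}$, then $\sup_{x\in T}|\langle\epsilon,x\rangle|\le C\sigma(w(T)+r\sqrt t)$ with probability at least $1-e^{-t}$.*

(b) *(Talagrand, 1996; Bousquet, 2002.) Let the functions in $\mathcal G$ be bounded by $U$ and have variance at most $V$. Put $Z=\sup_{g\in\mathcal G}|\frac1n\sum_ig(x_i)-\mathrm Eg|$. Then $Z\le C(\mathrm EZ+\sqrt{Vu/n}+Uu/n)$ with probability at least $1-e^{-u}$.*

(c) *(Srebro et al., 2010, Theorem 1, for the squared loss.) Let the functions in $\mathcal G$ be bounded by $1$. Put $\mathfrak R_n=\sup_{x_1,\dots,x_n}\mathrm E\sup_{g\in\mathcal G}|\frac1n\sum_i\varsigma_ig(x_i)|$, where the $\varsigma_i$ are independent random signs. For $u\ge1$, with probability at least $1-e^{-u}$, every $g\in\mathcal G$ satisfies*

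$$
\|g\|_2^2\le2\|g\|_n^2+C\big(\mathfrak R_n^2\log^3(en)+u/n\big).
$$

(d) *(Gaussian correlation inequality; Royen, 2014.) For closed convex symmetric sets $E_1,\dots,E_k$, we have $P(g\in\bigcap_jE_j)\ge\prod_jP(g\in E_j)$.*

(e) *(Tsybakov, 2009, Theorem 2.5, with $\alpha=1/100$.) Let the noise be $N(0,\sigma^2)$. Suppose that $N\ge2$ functions have $L_2(\Pi)$-norm $\rho>0$ and mutual distances at least $\rho/4$, where $\rho^2\le\delta^2\log(N)/50$. For every estimator, $P(\|\tilde f-f^*\|_2\ge\rho/8)\ge1/4$ for some $f^*$ among these functions and $0$.*

In (e), the Kullback–Leibler divergence from the model with $f^*=0$ is $\rho^2/(2\delta^2)\le\log(N)/100$.

We also use Ky Fan's principle: $\operatorname{tail}_\ell(K)$ is the minimum of $\operatorname{tr}(QKQ)$ over orthogonal projections $Q$ whose kernel has dimension at most $\ell$. In particular, $\operatorname{tail}_\ell(K+K')\le\operatorname{tr}K'$ for positive semidefinite $K,K'$ with $\operatorname{rank}K\le\ell$.

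## Appendix B. Proof of Theorem 1

The main lemma bounds the localized Gaussian width of any model in terms of $\omega_D$. The first part of its proof is Milman's (1971) net argument for Dvoretzky's theorem. Related methods were applied to shattering dimensions by Mendelson and Schechtman (2004). The additional observation here is that the same random projection preserves all the spectral constraints.

**Lemma 8.** *Let $D\ge\log(eM)$ and $\xi\ge0$. Let $K_1,\dots,K_M$ be positive semidefinite $N\times N$ matrices with $\operatorname{tail}_\ell(K_m)\le2\tau_m(\ell)+\xi$ for $0\le\ell<D$. If $T\subset\mathcal E(K)\cap\{|x|\le r\}$, then*

$$
w(T)\le7\sqrt D\,\big(r+\omega_D+b\sqrt\xi\big).
$$

*Proof.* We may take $T$ to be the whole intersection, which is symmetric. Let $G$ be a $D\times N$ standard Gaussian matrix, and define the seminorm $H(v)=\sup_{x\in T}\langle G^\top v,x\rangle$ on $\mathbb R^D$. Write $w=w(T)$ and $\zeta=r\sqrt{8D}$.

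For a unit vector $v$, Gaussian concentration gives $P(|H(v)-w|>\zeta)\le2e^{-4D}$. The unit sphere has a $1/4$-net with at most $9^D$ points. Hence $|H-w|\le\zeta$ on the net, except with probability at most $2(9e^{-4})^D<1/3$. On this event $\max_{|v|=1}H(v)\le\frac43(w+\zeta)$, and so

$$
\min_{|v|=1}H(v)\ge w-\zeta-\tfrac13(w+\zeta)=\tfrac23w-\tfrac43\zeta. \tag{10}
$$

Put $K'_m=GK_mG^\top/D$. Let $(\mu_j,u_j)$ be the eigenpairs of $K_m$ in decreasing order. By Ky Fan's principle,

$$
\operatorname{tail}_\ell(K'_m)\le\frac1D\sum_{j>\ell}\mu_j|Gu_j|^2=\operatorname{tail}_\ell(K_m)\,\frac YD,
$$

where $Y$ is a convex combination of $\chi^2_D$ variables. Jensen's inequality gives $\mathrm Ee^{Y/4}\le2^{D/2}$, so $P(Y>10D)\le e^{-2D}$. There are $MD\le e^{2D-2}$ pairs $(m,\ell)$ with $\ell<D$. Since $1/3+e^{-2}<1$, we can fix a matrix $G$ satisfying both (10) and

$$
\operatorname{tail}_\ell(K'_m)\le20\tau_m(\ell)+10\xi\qquad\text{for all }m,\ell.
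$$

For $\ell\ge D$ the left side is zero.

Let $K''_m$ be obtained from $K'_m$ by removing eigenvalue mass $\min\{10\xi,\operatorname{tr}K'_m\}$, starting from the smallest eigenvalue. Then $\operatorname{tail}_\ell(K''_m)=(\operatorname{tail}_\ell(K'_m)-10\xi)_+$ and $K'_m\preceq K''_m+10\xi I$. Thus $K''/20$ is admissible. By (2), some unit vector $v$ satisfies $\|(|(K''_m)^{1/2}v|)_m\|_{\psi^*}\le\sqrt{20}\,\omega_D$. For this $v$,

$$
H(v)\le\big\|(|K_m^{1/2}G^\top v|)_m\big\|_{\psi^*}
=\sqrt D\,\big\|(|(K'_m)^{1/2}v|)_m\big\|_{\psi^*}
\le\sqrt{20D}\,(\omega_D+b\sqrt\xi).
$$

Combining this with (10) proves the lemma. ∎

*Proof of Theorem 1.* Put $u=t'+\log2\le2t'$.

*Step 1: empirical spectra.* Let $\hat K_m=(k_m(x_i,x_j)/n)_{i,j}$ and

$$
\hat\xi=\max_m\ \max_{0\le\ell<D\wedge n}\big(\operatorname{tail}_\ell(\hat K_m)-2\tau_m(\ell)\big)_+.
$$

The covariance operator of $k_m(X,\cdot)$ on $\mathcal H_m$ has the same nonzero eigenvalues as the integral operator. Its empirical version has the same nonzero eigenvalues as $\hat K_m$. Let $Q_{m,\ell}$ project onto the orthogonal complement of the $\ell$ leading eigenvectors of the covariance operator. By Ky Fan's principle,

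$$
\operatorname{tail}_\ell(\hat K_m)\le\frac1n\sum_iU_i,\qquad U_i=\|Q_{m,\ell}k_m(x_i,\cdot)\|_{\mathcal H_m}^2. \tag{11}
$$

Here $0\le U_i\le1$ and $\mathrm EU_i\le\tau_m(\ell)$, so $\mathrm Ee^{U_i}\le e^{2\tau_m(\ell)}$. Markov's inequality and a union bound give

$$
P\big(n\hat\xi>\log(M(D\wedge n))+y\big)\le e^{-y}\qquad(y\ge0).
$$

Also $\log(M(D\wedge n))\le2\min\{D,\Lambda\}$. Therefore $\mathrm E\hat\xi\le3D/n$, and with probability at least $1-e^{-u}$,

$$
b^2\hat\xi\le2\lambda. \tag{12}
$$

For $\mathcal F\subset\{\|f\|_\psi\le1\}$, the set $\mathcal F_n=\{(f(x_i)/\sqrt n)_i:f\in\mathcal F\}$ lies in $\mathcal E(\hat K)$. The tails of $\hat K_m$ vanish for $\ell\ge n$, so Lemma 8 gives

$$
w(\mathcal F_n)\le7\sqrt D\Big(\sup_{f\in\mathcal F}\|f\|_n+\omega_D+b\,\hat\xi^{1/2}\Big). \tag{13}
$$

*Step 2: comparison of norms.* We show that, with probability at least $1-e^{-u}$,

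$$
\|f\|_2^2\le C\big(\|f\|_n^2+\lambda\|f\|_\psi^2\big)\qquad\text{for all }f. \tag{14}
$$

Suppose first that $D\ge\Lambda$. For fixed inputs, the variable $\|\frac1n\sum_i\varsigma_ik_m(x_i,\cdot)\|_{\mathcal H_m}$ has mean at most $n^{-1/2}$. By the bounded differences inequality, it is sub-Gaussian around its mean with variance proxy $1/n$. Taking the maximum over $m$ shows that the class $\{f:\sum_m\|f_m\|_{\mathcal H_m}\le1\}$ has $\mathfrak R_n\le(1+\sqrt{2\log M})/\sqrt n$. Proposition 7(c) and homogeneity give

$$
\|f\|_2^2\le2\|f\|_n^2+C\,\frac{\Lambda+u}n\Big(\sum_m\|f_m\|_{\mathcal H_m}\Big)^2\qquad\text{for all }f. \tag{15}
$$

This implies (14). Note that the proof of (15) used only (A2).

Suppose next that $D<\Lambda$. Put $\theta=b\sqrt{(D+u)/n}$ and $r=C_*(\omega_D+\theta)$, with $C_*\ge1$ to be chosen. Let

$$
\mathcal F=\{f:\|f\|_\psi\le1,\ \|f\|_2\le r\},\qquad Z=\sup_{f\in\mathcal F}\big|\|f\|_n^2-\|f\|_2^2\big|.
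$$

The functions in $\mathcal F$ are bounded by $b$. Symmetrization, contraction, the comparison of Rademacher with Gaussian averages, and (13) give

$$
\mathrm EZ\le\frac{Cb}{\sqrt n}\,\mathrm Ew(\mathcal F_n)\le C\theta\big(r+\sqrt{\mathrm EZ}+\omega_D+\theta\big).
$$

Hence $\mathrm EZ\le C\theta r$. Proposition 7(b), with $U=b^2$ and $V=b^2r^2$, gives $Z\le C\theta r$ with probability at least $1-e^{-u}$. This $C$ does not depend on $C_*$, so a large universal $C_*$ ensures $Z\le r^2/2$.

If $\|f\|_2>r\|f\|_\psi$, then $rf/\|f\|_2\in\mathcal F$, and so $\|f\|_2^2\le2\|f\|_n^2$. Otherwise $\|f\|_2^2\le r^2\|f\|_\psi^2\le C\lambda\|f\|_\psi^2$. This proves (14).

*Step 3: conclusion.* Condition on inputs satisfying (12) and (14). Such inputs have probability at least $1-e^{-t'}$. From here on we use only these two inequalities and $\lambda\ge\omega_D^2$.

Let $N(f)^2=\|f\|_n^2+\lambda\|f\|_\psi^2$ and $\mathcal F=\{f:N(f)\le\sqrt\lambda\}$. By (13), $w(\mathcal F_n)\le C\sqrt{D\lambda}$. Proposition 7(a) and homogeneity show that, with conditional probability at least $1-e^{-t}$,

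$$
\Big|\frac1n\sum_i\epsilon_if(x_i)\Big|\le C\delta\sqrt{D+t}\;N(f)\qquad\text{for all }f.
$$

Put $f=\hat f-f^*$. By (1),

$$
\|f\|_n^2+\lambda\|\hat f\|_\psi^2\le\frac2n\sum_i\epsilon_if(x_i)+\lambda\|f^*\|_\psi^2.
$$

Since $\|f\|_\psi^2\le2\|\hat f\|_\psi^2+2\|f^*\|_\psi^2$, we obtain

$$
N(f)^2\le C\delta\sqrt{D+t}\,N(f)+4\lambda\|f^*\|_\psi^2.
$$

Thus $N(f)^2\le C\delta^2(D+t)+8\lambda\|f^*\|_\psi^2$, and (14) gives (4). ∎

## Appendix C. Proof of Theorem 2 (Minimax Learning Rate)

Inscribed Euclidean balls are a classical source of lower bounds (see Donoho et al., 1990). The ball in (2) can be realized by linear kernels on Gaussian inputs, but those kernels violate (A2). After truncation we are left with only a curved image of a sphere. The next lemma shows that this is enough. Borsuk–Ulam arguments of a similar kind are used for nonlinear widths (Siegel, 2024) and for sign-rank (Hatami et al., 2023).

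**Lemma 9.** *Let $F$ be an odd continuous map from the unit sphere of $\mathbb R^D$ to the unit sphere of a Hilbert space. Its image contains $N\ge2$ points with mutual distances at least $1/4$, where $\log N\ge cD$.*

*Proof.* Choose a maximal set of points in the image with mutual distances at least $1/4$. Its size $N$ is finite by compactness. Every point of the image is at distance less than $1/4$ from this set. The image contains antipodal points, so $N\ge2$. Let $\mathcal Y$ be the union of the set and its negative.

The lemma of Johnson and Lindenstrauss (1984) gives a linear map $L$ into $\mathbb R^k$, with $k\le C\log N$, such that

$$
|Ly-Ly'|\in\big[\|y-y'\|,\ 2\|y-y'\|\big]\qquad(y,y'\in\mathcal Y\cup\{0\}).
$$

The map

$$
\tilde F(v)=\sum_{y\in\mathcal Y}\big(\tfrac14-\|F(v)-y\|\big)_+\,Ly
$$

is continuous and odd. Fix $v$ and a point $y_0$ with positive weight. Every $y$ with positive weight has $\|y-y_0\|<1/2$. Hence $|Ly-Ly_0|<1\le|Ly_0|$, which gives $\langle Ly,Ly_0\rangle>0$. So $\tilde F$ never vanishes.

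By the Borsuk–Ulam theorem, an odd continuous map from the sphere of $\mathbb R^D$ to $\mathbb R^k$ has a zero if $k<D$. Therefore $D\le k\le C\log N$. ∎

*Proof of Theorem 2(a).* Suppose first that $\mathcal R\ge4\delta^2\log(eM)$.

*Step 1: the dimension.* Let $D^*$ be the smallest integer $D\ge\log(eM)$ with $\delta^2D\ge R^2\omega_D^2$. It exists because $\omega_D\le b$. Then $\mathcal R\le2\delta^2D^*$, so $D^*\ge2\log(eM)\ge\log(eM)+1$. By minimality, $D=D^*-1$ satisfies

$$
R^2\omega_D^2>\delta^2D\ge\mathcal R/4. \tag{16}
$$

*Step 2: the design.* Let $K$ attain the maximum in (2), and let $\Pi=N(0,I_D)$. Define

$$
\chi_m(x)=\mathbf 1\{x^\top K_mx\le12\operatorname{tr}K_m\},\qquad
\Phi_m(x)=\frac{\chi_m(x)K_m^{1/2}x}{\sqrt{12}},
$$

and $k_m(x,x')=\langle\Phi_m(x),\Phi_m(x')\rangle$. Then $k_m(x,x)\le\operatorname{tr}K_m\le1$, so (A2) holds.

Let $\Gamma_m=\mathrm E[\chi_m(X)XX^\top]\preceq I$. The second moment matrix of $\Phi_m(X)$ is $K_m^{1/2}\Gamma_mK_m^{1/2}/12\preceq K_m$, so (A3) holds.

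In an eigenbasis of $K_m$, the function $\chi_m$ is invariant under sign changes of the coordinates. Hence $\Gamma_m$ is diagonal in that basis. Markov's inequality gives $P(\chi_m(X)=0)\le1/12$. By the Cauchy–Schwarz inequality, each diagonal entry of $\Gamma_m$ is at least $1-\sqrt{3/12}=1/2$. Consequently

$$
|K_m^{1/2}\Gamma_mv|\ge\tfrac12|K_m^{1/2}v|\qquad(v\in\mathbb R^D). \tag{17}
$$

*Step 3: an odd map into the model.* Let $\mathcal B=\{z\in(\mathbb R^D)^M:\|(|z_m|)_m\|_\psi\le1\}$. For $z\in\mathcal B$, the function $f_z=\sum_m\langle z_m,\Phi_m\rangle$ has $\|f_z\|_\psi\le1$. For a unit vector $v$,

$$
\|f_z\|_2\ge\mathrm E[f_z(X)\langle v,X\rangle]=\langle z,Wv\rangle,\qquad
Wv=\big(K_m^{1/2}\Gamma_mv/\sqrt{12}\big)_m.
$$

By (17) and the choice of $K$, we have $\max_{z\in\mathcal B}\langle z,Wv\rangle\ge\omega_D/7$.

For $\zeta>0$, let $z(v)$ maximize $\langle z,Wv\rangle-\zeta|z|^2$ over $\mathcal B$. This is the Euclidean projection of $Wv/(2\zeta)$ onto the symmetric compact convex set $\mathcal B$, so it is continuous and odd in $v$. For $\zeta$ small enough, every unit vector $v$ satisfies

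$$
\|f_{z(v)}\|_2\ge\omega_D/7-\zeta\max_{z\in\mathcal B}|z|^2\ge\omega_D/8.
$$

*Step 4: testing.* Apply Lemma 9 to $F(v)=f_{z(v)}/\|f_{z(v)}\|_2$. Multiply the resulting $N$ functions by $\rho=c_1\delta\sqrt D$, where $c_1\le1/8$ is a universal constant small enough that $\rho^2\le\delta^2\log(N)/50$. By (16), these functions have $\psi$-norm at most $8\rho/\omega_D\le R$. Proposition 7(e) shows that $\rho^2/64\ge c\mathcal R$ is unavoidable.

It remains to treat $\mathcal R<4\delta^2\log(eM)$ under the alternative hypothesis. Let $X$ be uniform on $\{\pm1\}^M$, and let $k_m(x,x')=\tau_m(0)x^{(m)}x'^{(m)}$. With $\rho^2=\delta^2\log(2M)/50$, the $2M$ functions $\pm\rho x^{(m)}$ have $\psi$-norm at most $R$. Proposition 7(e) applies to them, and $\rho^2\ge c\mathcal R$. ∎

*Proof of Theorem 2(b).* Let $X\in\{0,1\}$ with $P(X=1)=1/(2n)$, and let $k_m(x,x')=xx'$ for every $m$. By the definition of $b$, both functions $\pm bRx$ have a decomposition of $\psi$-norm at most $R$. Their $L_2(\Pi)$-distance is $2bR/\sqrt{2n}$.

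With probability at least $1/2$ all inputs equal $0$, and on this event the data have the same law under both targets. Any estimate has squared error at least $b^2R^2/(2n)$ for one of the two. So under one of the targets this error occurs with probability at least $1/4$. ∎

## Appendix D. Proofs of the Explicit Rates

### D.1 An Upper Bound on $\omega_D$

The proof of the next lemma follows Gluskin's (1989) method of finding a long vector in an intersection of symmetric convex sets.

**Lemma 10.** *Let $d_m\ge0$ be integers and $q_m\in(0,1]$, with $\sum_md_m\le D/2$ and $\sum_mq_m\le D$. Then*

$$
\omega_D\le\frac C{\sqrt D}\max_\pi\bigg\|\bigg(\sqrt{\tau_m(d_m)\log\frac e{q_m\vee(\pi(m)/M)}}\bigg)_m\bigg\|_{\psi^*},
$$

*where $\pi$ ranges over the permutations of $\{1,\dots,M\}$.*

*Proof.* Fix an admissible $K$ of size $D$. Let $V$ be the subspace orthogonal to the $d_m$ leading eigenvectors of $K_m$ for all $m$. Its dimension $N$ is at least $D/2$.

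Let $g$ be standard Gaussian on $V$, and put $Y_m=g^\top K_mg/\tau_m(d_m)$, with $0/0=0$. Each $Y_m$ is a nonnegative combination of $\chi_1^2$ variables with total weight at most $1$. Hence $\mathrm Ee^{Y_m/4}\le\sqrt2$.

Consider the closed convex symmetric sets

$$
E_m=\{e^{Y_m/4}\le60/q_m\}\quad(1\le m\le M),\qquad E_0=\Big\{\sum_me^{Y_m/4}\le60M\Big\}.
$$

Markov's inequality gives $P(E_m)\ge1-q_m/40\ge e^{-q_m/20}$ and $P(E_0)\ge e^{-1/20}$. By Proposition 7(d), their intersection has probability at least $e^{-D/10}$. On the other hand, the Chernoff bound gives

$$
P(|g|^2\le N/4)\le(e^{3/4}/4)^{N/2}\le e^{-0.15D}.
$$

Some $g$ in the intersection therefore has $|g|^2>D/8$. For this $g$, let $\pi(m)$ be the rank of $Y_m$ in decreasing order. Membership in $E_0$ gives $\pi(m)e^{Y_m/4}\le60M$. Together with $E_m$, this yields

$$
Y_m\le4\log\frac{60}{q_m\vee(\pi(m)/M)}.
$$

Now take $v=g/|g|$ in (2). ∎

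### D.2 Proof of Corollary 3

Use (3) with $A=c_\mu/(1-\bar s)$. In case (ii), enlarge $A$ if necessary so that $A\ge C_1^2(1\vee c_\mu)$.

Put $z_m=r_m^{-2s_m}$, $d_m=\lfloor z_m\rfloor$ and $q_m=z_m\wedge1$. Then $\sum_mz_m=n\alpha_1^2/9$, and

$$
\tau_m(d_m)\log(e/q_m)\le Cz_m^{1-1/s_m}=Cr_m^{2(1-s_m)}.
$$

This is immediate when $z_m\ge1$. When $z_m<1$ it follows from $\log(e/z)\le Cz^{1-1/\bar s}$ on $(0,1]$.

Lemma 10 gives $\omega_D\le C\alpha_2\sqrt{n/D}$ for $D\ge n\alpha_1^2$. Choose $D=\lceil C'n\alpha_1^2\vee\log(eM)\rceil$, with $C'\ge1$ large enough that $\omega_D\le\alpha_2/\alpha_1$. In case (i), Theorem 1 now gives (9).

In case (ii), it suffices to verify (12) and (14) and then apply Step 3 of Appendix B. A function in the range of $Q_{m,\ell}$ with unit RKHS norm has squared $L_2(\Pi)$-norm at most $\mu_{\ell+1,m}$. By (A5), the variables in (11) therefore satisfy

$$
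U_i\le C_1^2\mu_{\ell+1,m}^{1-s_m}\le\tau_m(\ell).
$$

Thus $\hat\xi=0$, and (12) holds.

Next, equip $\mathcal H_m$ with the equivalent Hilbert norm

$$
\|f_m\|_{(m)}=C_1r_m^{-s_m}\big(\|f_m\|_2^2+r_m^2\|f_m\|_{\mathcal H_m}^2\big)^{1/2}.
$$

By (A5) and the inequality $x^{1-s}y^s\le x+y$, we have $\|f_m\|_\infty\le\|f_m\|_{(m)}$. The renormed spaces thus satisfy (A2), and (15) applies to them. By (A4), the Cauchy–Schwarz inequality and duality,

$$
\sum_m\|f_m\|_{(m)}\le C\sqrt n\,\big(\alpha_1\|f\|_2/\sqrt\kappa+\alpha_2\|f\|_\psi\big).
$$

Hence, with probability at least $1-e^{-t'}$, every $f$ satisfies

$$
\|f\|_2^2\le2\|f\|_n^2+Cc_0\big(\|f\|_2^2+\lambda\|f\|_\psi^2\big).
$$

Taking $Cc_0\le1/2$ gives (14). ∎

### D.3 Proof of Theorem 4

Since $\omega_D$ is proportional to $\sqrt A$, we may take $A=1$. Replacing $R$ by $R/\delta$, we may also take $\delta=1$. Let $a$ attain the maximum defining $S$, and let $I=\{m:a_m\ge1\}$. Put $d_m=\lfloor a_m^{\gamma_m}\rfloor$, which is zero outside $I$.

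*Upper bounds.* Extend $h_m$ by $h_m(x)=x$ for $x<0$, so that it is concave on $\mathbb R$. By the optimality of $a$, there are supergradients $u_m\ge0$ of $h_m$ at $a_m$ such that $a$ maximizes $\langle u,\cdot\rangle$ over the feasible set. Since $h_m(0)=0$,

$$
R\|u\|_{\psi^*}=\langle u,a\rangle\le S.
$$

For $m\notin I$ we have $u_m=1$. For $m\in I$ we have $u_m\ge\gamma_ma_m^{\gamma_m-1}$, and therefore

$$
\sqrt{\tau_m(d_m)}\le a_m^{\gamma_m(1-1/s_m)/2}=a_m^{\gamma_m-1}\le Cu_m.
$$

Take $q_m=1$ on $I$ and $q_m=J/M$ elsewhere. Then $\sum_md_m\le S$ and $\sum_mq_m\le S+J$. The $m$th entry of the vector in Lemma 10 is at most $Cu_m\sqrt{\log(eM/J)}$. It is also at most $Cu_m+\nu_{\pi(m)}$.

So for $D\ge2S+J$ we have $R\sqrt D\,\omega_D\le CW$, where $W=S\sqrt{\log(eM/J)}$ in case (a) and $W=S+R\|\nu\|_{\psi^*}$ in case (b). Choose $D=\lceil2S+J+W+\log(eM)\rceil$. Since $J\le S+1$ and $S\le W$, we obtain

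$$
\mathcal R\le D+CW^2/D\lesssim W+\log(eM).
$$

*Lower bound in (a).* Clearly $\mathcal R\ge\log(eM)$. Apply Lemma 8 with $\xi=0$ and the integer $D$ that attains (5). For every admissible $K$ and every $T\subset R\,\mathcal E(K)$ of Euclidean radius at most $\sqrt S$, this gives

$$
w(T)\le7\sqrt{\mathcal R}\,\big(\sqrt S+\sqrt{\mathcal R}\big). \tag{18}
$$

Take diagonal matrices $K_m$ with disjoint supports. For $m\in I$, let $K_m$ have $d_m$ eigenvalues equal to $d_m^{-1/s_m}$. For $m\notin I$, let it have the single eigenvalue $1$. This tuple is admissible.

Let $T$ be the box with half-side $1$ on the coordinates belonging to $m\in I$, and half-side $a_m$ on the coordinate belonging to $m\notin I$. Since $d_m^{1+1/s_m}\le a_m^2$, the box lies in $R\,\mathcal E(K)$. Its radius is at most $\sqrt S$, and

$$
w(T)=\sqrt{2/\pi}\,\Big(\sum_{m\in I}d_m+\sum_{m\notin I}a_m\Big)\ge cS.
$$

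Now (18) gives $S\lesssim\mathcal R$.

*Lower bound in (b).* If $J=M$ then $\nu=0$, so assume $J<M$. Then $J>S$. By permutation invariance, there is a non-increasing $a'\ge0$ with $\|a'\|_\psi\le R$ and $\langle a',\nu\rangle=R\|\nu\|_{\psi^*}$. Averaging its first $J$ entries preserves these properties, so we may assume that they are equal.

Then $a'_1<1$, since otherwise $S\ge J$. It follows that $|a'|^2\le\sum_ma'_m=\sum_mh_m(a'_m)\le S$. Hence (18) applies to $K_m=e_me_m^\top$ and the set $T$ of all signed permutations of $a'$.

We have $w(T)=\sum_ma'_m\mathrm Eg_m^*$, where $g_1^*\ge\dots\ge g_M^*$ are the ordered absolute values of a standard Gaussian vector. Split the coordinates into $j$ groups of size at least $\lfloor M/j\rfloor$ and take the maximum in each group. This gives

$$
\sum_{m\le j}\mathrm Eg_m^*\ge cj\sqrt{\log(eM/j)}\ge c\sum_{m\le j}\nu_m,
$$

where the last step uses Jensen's inequality and $j!\ge(j/e)^j$. Summation by parts yields $w(T)\ge c\langle a',\nu\rangle$. By (18) and part (a), $R\|\nu\|_{\psi^*}\lesssim\mathcal R$. ∎

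### D.4 Proof of Corollary 5

Again take $\delta=1$, and put $B=RM^{1-1/p}$. By concavity and symmetry, the maximum defining $S$ is attained at $a_m=B/M$. If $B\ge M$, then $S=M(B/M)^{2s/(1+s)}\ge M$, and Theorem 4(a) gives the first line.

If $B<M$, then $S=B$ and $J=\lfloor B\rfloor+1$. Theorem 4(b) gives $\mathcal R\asymp BV+\log(eM)$, where

$$
V=\Big(\frac1M\sum_m\log^{p^*/2}\frac{eM}{m\vee J}\Big)^{1/p^*},
$$

with the usual modification for $p^*=\infty$. Put $L=\min\{p^*,\log(eM/J)\}$. We have $V\le\sqrt{\log(eM/J)}$, and also

$$
V\le\Big(\int_0^1\log^{p^*/2}(e/x)\,dx\Big)^{1/p^*}\le C\sqrt{p^*}.
$$

Conversely, let $j=\lfloor Me^{1-L}\rfloor\ge J$. The first $j$ logarithms in $V$ are at least $L$, and $j/M\ge e^{-L}$. Hence $V\ge\sqrt L\,e^{-L/p^*}\ge\sqrt L/e$. Thus $V\asymp\sqrt L$.

It remains to replace $J$ by $B$ in $L$. For $B\ge1$ this changes only constants, because $J\asymp B$. For $B<1$, both versions of $B\sqrt L$ are at most $C\log(eM)$. ∎

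### D.5 Proof of Proposition 6

Take $\delta=1$, and let $a$ and $d_m$ be as in Appendix D.3. Then $d=\sum_md_m\ge S-M\ge S/2$.

Let $\varphi_{j,m}$ be the $L_2(\Pi)$-normalized eigenfunctions of $k_m$. By assumption they form an orthonormal system. Consider the $2^d$ functions

$$
\sqrt{c'}\sum_m\sum_{j\le d_m}\pm\varphi_{j,m}.
$$

The $m$th component of each has squared RKHS norm at most $d_m^{1+1/s_m}\le a_m^2$, so all of them have $\psi$-norm at most $R$. Two functions that differ in one sign give data distributions with Kullback–Leibler divergence $2c'\le2$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of the signs makes at least $cd$ errors in expectation for some target. Apply this to the signs of the coefficients of $\tilde f$. Each error contributes at least $c'$ to $\|\tilde f-f^*\|_2^2$, which proves the claim. ∎
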